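# Minimax estimation over hyperrectangles under non-diagonal loss, with consequences in the Poisson case

Claude

*Autonomous unpublished manuscript*

**Abstract:** We extend the theorem of Donoho, Liu and MacGibbon [5] on hardest rectangular subproblems to losses that do not split over the coordinates. Suppose that each of the $n$ coordinates of a mean is observed with independent Gaussian or Poisson noise, that the mean lies in a compact, solid, quadratically convex set, and that the loss is the square of a seminorm with cotype 2 constant $\kappa$. Then the linear minimax risk is at most an absolute constant times $\kappa^4$ times the nonlinear minimax risk of the hardest hyperrectangle. This covers every linear image of the mean measured in an $L^p$ or Schatten $p$-norm with $1\le p\le 2$. For an arbitrary quadratic loss, the factor can be taken to be $3\pi/5$ in the Gaussian case and $9\pi/4$ in the Poisson case. The conclusion fails for $p>2$. With indirect observations it holds with an additional factor of order $\log n$, which cannot be removed. For directly observed Poisson means we also show that the hardest rectangle determines the order of the risk over every solid set under information-normalized or coordinatewise weighted quadratic loss, and that linear estimators are minimax up to an absolute constant over $\ell_1$-bodies for every squared seminorm. The last result disproves a conjecture of MacGibbon [11].

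**Keywords and phrases:** Bounded Poisson mean, hardest rectangular subproblems, Ibragimov-Hasminskii constant, linear minimax risk, cotype, Grothendieck's inequality.

**AMS 2000 subject classifications:** Primary 62C20; secondary 62G05, 46B07.

## 1. Introduction

The starting point of this work is the theorem of Donoho, Liu and MacGibbon [5]. They showed that when a Gaussian mean lies in a compact, orthosymmetric, quadratically convex set, the linear minimax risk under squared error loss is at most 1.25 times the minimax risk of the hardest inscribed hyperrectangle. Johnstone and MacGibbon [7] obtained a Poisson version under information-normalized loss, with the constant 1.251. MacGibbon et al. [12] obtained one under quadratic loss, with the constant 4. In [11], MacGibbon surveyed these results, expressed the hope that they would lead to results for the intensity of a Poisson process, and made a conjecture about the sets on which linear estimators remain nearly minimax.

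All of these theorems require a loss that is a sum over the coordinates. The problem on a hyperrectangle then splits into one dimensional problems, and the ratio of linear to nonlinear risk, known as the Ibragimov-Hasminskii constant, can be computed numerically. This requirement is a serious restriction. A bound on an intensity or a density describes a hyperrectangle in the spatial coordinates, while an error in the distribution function, in a set of moments or in a negative Sobolev norm is not a sum over those coordinates. For such a loss, the hardest priors may have strongly dependent coordinates.

The case of a single linear functional of a Gaussian mean was settled by Donoho [3]. For vector-valued targets, the closest results are those of Juditsky and Nemirovski [8, 9]. They proved that linear estimators are nearly minimax in Gaussian noise for large classes of sets and norms, even with indirect observations. Their factor grows logarithmically with the number of constraints. For a hyperrectangle this number is the dimension, so the bound is lost in the passage to functions. In other directions, Neykov [15] determined the Gaussian minimax rate on convex sets under Euclidean loss, and Ma and Wu [10] treated unitarily invariant losses in Gaussian and Poisson matrix models.

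We show that, with direct observations, the theorem of [5] holds without any diagonal structure in the loss and without any dependence on the dimension. The constant depends only on the cotype 2 constant of the norm in which the error is measured. The theorem holds for Gaussian and for Poisson observations, and it carries over to Poisson intensities in an $L^p$-ball, $p\ge2$, and to densities bounded by 2. The condition on the norm is close to necessary, since the theorem fails in every Banach space that lacks cotype $q$ for some $q>2$.

As in Pinsker [16] and in [8], the linear problem supplies a least favorable Gaussian prior. Shrinking this prior until it fits into the hyperrectangle costs a logarithm. We truncate its coordinates instead, as in the classical proofs of Grothendieck's inequality and of Maurey's extension of it to spaces of cotype 2 (see [2]). Nesterov [14] used the related device of taking signs in quadratic optimization. The new difficulty is statistical, because a nonlinear function of a Gaussian vector might be much easier to estimate than the vector itself. We exclude this by combining the Poincaré and Cramér-Rao inequalities.

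The main theorem is proved in Section 2. Section 3 concerns Poisson means in sets that are not quadratically convex, and settles the conjecture of [11]. Section 4 gives examples which show the role of the hypotheses.

## 2. The hardest rectangular subproblem when the loss is not diagonal

A set $\Theta\subset\mathbb R_+^n$ is *solid* (rectangularly convex at 0, in the terminology of [7]) if it contains $[0,m]=\prod_i[0,m_i]$ for each $m\in\Theta$. It is *quadratically convex* if $\{(\theta_i^2)_i:\theta\in\Theta\}$ is convex. Hyperrectangles and the bodies $\{\theta\ge0:\sum_i(\theta_i/M_i)^p\le1\}$, $p\ge2$, have both properties.

We consider two models. In each, $H$ is a known matrix and $X$ has independent coordinates and mean $H\theta$.

- In the *Gaussian model*, $X_j$ has known variance $\sigma_j^2>0$, and $(|\theta_i|)_i\in\Theta$. We put $\Sigma(m)=\operatorname{diag}(\sigma_j^2)$. The rectangular subproblem at $m\in\Theta$ is $\theta\in[-m,m]$.
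- In the *Poisson model*, $X_j$ is Poisson, $H$ has non-negative entries, and $\theta\in\Theta$. We put $\Sigma(m)=\operatorname{diag}(Hm)$. The rectangular subproblem at $m\in\Theta$ is $\theta\in[0,m]$.

The observations are *direct* if $H=I$. The loss is $\|\delta-\theta\|^2$, where $\|\cdot\|$ is a non-zero seminorm on $\mathbb R^n$. The choice $\|\theta\|=\|B\theta\|_{\mathcal E}$ describes the estimation of a linear image $B\theta$ in a normed space $\mathcal E$. The loss is called *quadratic* if $\|\theta\|^2=\theta'W\theta$ for some $W\succeq0$.

Let $\rho(\Theta)$ be the minimax risk, and let $\rho_L(\Theta)$ be the minimax risk among the linear estimators $AX$. Let $\rho(m)$ be the minimax risk, among all estimators, of the rectangular subproblem at $m$, and put $\rho_\square(\Theta)=\sup_{m\in\Theta}\rho(m)$. Clearly $\rho_\square\le\rho\le\rho_L$.

The (Gaussian) *cotype 2 constant* of the seminorm is the least $\kappa\geq1$ such that

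$$
E\|Y\|^2\le\kappa^2E\|G\|^2 \tag{2.1}
$$

whenever $Y$ is a random vector and $G\sim N(0,EYY')$. Equivalently, $\sum_j\|x_j\|^2\le\kappa^2E\|\sum_jg_jx_j\|^2$ for all vectors $x_j$, where the $g_j$ are independent standard normal variables. Composition with a linear map does not increase $\kappa$. For a Hilbert space $\kappa=1$. For $L^p$, $1\le p\le2$, the inequalities of Minkowski and Jensen give $\kappa^2\le\pi/2$. For the Schatten classes with $1\le p\le2$, $\kappa$ is bounded by an absolute constant [18].

For $S\succeq0$ define

$$
F(S)=\sup\{E\|Y\|^2:EYY'\preceq S\}.
$$

This function is increasing and positively homogeneous. It is concave, as one sees by mixing random vectors. Moreover,

$$
F(MM')^{1/2}=\sup\{(E\|M\zeta\|^2)^{1/2}:E\zeta\zeta'\preceq I\} \tag{2.2}
$$

is a seminorm in the matrix $M$, so $F$ is continuous. Under quadratic loss, $F(S)=\operatorname{tr}WS$. Finally, put

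$$
\mathcal R(b,\Sigma)=\{R\succeq0:\ R_{ii}\le b_i^2\text{ for all }i,\ HRH'\preceq\Sigma\},
$$

$$
V(b,\Sigma)=\max_{R\in\mathcal R(b,\Sigma)}F(R),\qquad V(\Theta)=\sup_{m\in\Theta}V(m,\Sigma(m)).
$$

**Theorem 2.1.** *Let $\Theta$ be compact, solid and quadratically convex, and let the seminorm have cotype 2 constant at most $\kappa$.*

*(a) With direct observations,*

$$
K^{-1}V(\Theta)\le\rho_\square(\Theta)\le\rho(\Theta)\le\rho_L(\Theta)\le V(\Theta), \tag{2.3}
$$

*where $K=256\kappa^4$ in the Gaussian model and $K=1600\kappa^4$ in the Poisson model.*

*(b) For general $H$, (2.3) holds in both models with $K=200\kappa^2(8\kappa^2+\log 2n)$.*

*(c) With direct observations and any quadratic loss, $\rho_L\le\frac{3\pi}5\rho_\square$ in the Gaussian model and $\rho_L\le\frac{9\pi}4\rho_\square$ in the Poisson model.*

We begin with the linear problem. For $Q\succeq0$, let $m(Q)=(Q_{ii}^{1/2})_i$. Let $R_Q$ be the conditional covariance of $U$ given $HU+Z$, where $U\sim N(0,Q)$ and $Z\sim N(0,\Sigma(m(Q)))$ are independent.

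**Lemma 2.2.** *For $\Theta$ as in Theorem 2.1, there is a $Q$ with $m(Q)\in\Theta$ such that $\rho_L(\Theta)\le F(R_Q)\le V(\Theta)$.*

*Proof.* The set $\mathcal Q=\{Q\succeq0:m(Q)\in\Theta\}$ is compact. It is convex because $\Theta$ is quadratically convex. Put

$$
S(A,Q)=(I-AH)Q(I-AH)'+A\Sigma(m(Q))A'.
$$

For each parameter $\theta$ we have $\theta\theta'\in\mathcal Q$, and the error $AX-\theta$ has second moment matrix $S(A,\theta\theta')$. Hence

$$
\rho_L\le\inf_A\max_{Q\in\mathcal Q}F(S(A,Q)).
$$

The function $F(S(A,Q))$ is continuous. It is convex in $A$, by (2.2) applied to the block matrix $[(I-AH)Q^{1/2},\,A\Sigma(m(Q))^{1/2}]$. It is concave in $Q$, because $F$ is concave and increasing and each diagonal entry of $\Sigma(m(Q))$ is concave in $Q$. By the minimax theorem [17], the infimum and the maximum may be interchanged.

For the maximizing $Q$, take $A$ to be the regression matrix of $U$ on $HU+Z$. Then $S(A,Q)=R_Q$. Now $R_Q\preceq Q$ and

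$$
HR_QH'=\operatorname{Cov}(Z\mid HU+Z)\preceq\Sigma(m(Q)),
$$

so $R_Q\in\mathcal R(m(Q),\Sigma(m(Q)))$. □

This proof uses only that $X$ has mean $H\theta$ and covariance at most $\Sigma(|\theta|)$.

For the lower bound, call an experiment indexed by $\eta\in[-b,b]$ *regular* if it is Gaussian with fixed covariance, Poisson with positive means, or multinomial with positive cell probabilities, and its mean is an affine function of $\eta$. In such an experiment the expectation of a bounded statistic is smooth in $\eta$, and the Cramér-Rao inequality holds.

We shall also use the Gaussian Poincaré inequality, $\operatorname{Var}g(\xi)\le E|\nabla g(\xi)|^2$ for Lipschitz $g$ and $\xi\sim N(0,I)$. For additive Gaussian noise, the next lemma is close to the $\chi^2$ contraction bounds of [1].

**Lemma 2.3.** *In a regular experiment, let $\eta$ be a Lipschitz function of $\xi\sim N(0,I)$. Suppose that the Fisher information about $\xi$ is at most $LI$ at almost every $\xi$. Then*

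$$
\operatorname{Cov}(E[\eta\mid X])\preceq L\operatorname{Cov}(\eta).
$$

*Proof.* Fix a vector $a$, and put $h=a'\eta$, $u=E[h\mid X]$ and $g(\xi)=E[u\mid\xi]$. The Cramér-Rao inequality gives $|\nabla g|^2\le L\operatorname{Var}(u\mid\xi)$. By the Poincaré inequality, $\operatorname{Var}g\le L\operatorname{Var}u$. Therefore

$$
\operatorname{Var}u=\operatorname{Cov}(h,u)=\operatorname{Cov}(h,g)\le(L\operatorname{Var}h\,\operatorname{Var}u)^{1/2}.\qquad\square
$$

**Proposition 2.4.** *Let $b_i>0$, and let $\Sigma$ be diagonal and positive definite. Consider a regular experiment on $[-b,b]$ whose Fisher information is everywhere at most $H'\Sigma^{-1}H$. Put $t^2=16\kappa^2$ if $H=I$, and $t^2=16\kappa^2+2\log2n$ otherwise. Then there is a prior on $[-b,b]$ under which every estimator satisfies*

$$
E\|\delta-\eta\|^2\ge\frac{V(b,\Sigma)}{16\kappa^2t^2}.
$$

*This remains true if $\delta$ takes values in a larger space to which the seminorm is extended.*

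*Proof.* Write $\mathcal R=\mathcal R(b,\Sigma)$ and $V=V(b,\Sigma)$. Choose $R\in\mathcal R$ with $F(R)=V$, and let $G=R^{1/2}\xi$. A centered Gaussian vector with covariance at most $R$ is distributed as a conditional expectation of $G$. Thus (2.1) gives

$$
E\|G\|^2\ge V/\kappa^2. \tag{2.4}
$$

Since $HRH'\preceq\Sigma$, we also have

$$
R^{1/2}H'\Sigma^{-1}HR^{1/2}\preceq I. \tag{2.5}
$$

We shall construct an odd Lipschitz function $T=T(\xi)$, with values in $[-tb,tb]$ and Jacobian $J$, such that

(i) $\operatorname{Cov}(T)\in\mathcal R$;

(ii) $16\kappa^2\operatorname{Cov}(G-T)\in\mathcal R$;

(iii) $J'H'\Sigma^{-1}HJ\preceq I$ almost everywhere.

*The construction when $H=I$.* Let $T_i$ be $G_i$ truncated at $\pm tb_i$. Let $D$ be the diagonal matrix with entries $1\{|G_i|>tb_i\}$. Chebyshev's inequality gives $ED\preceq t^{-2}I$. The Jacobians of $T$ and $G-T$ are $(I-D)R^{1/2}$ and $DR^{1/2}$, so the Poincaré inequality gives

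$$
\operatorname{Cov}(G-T)\preceq E[DRD],\qquad\operatorname{Cov}(T)\preceq E[(I-D)R(I-D)].
$$

The diagonal entries of $E[DRD]$ are at most $b_i^2/t^2$. Since $R\preceq\Sigma$ and $\Sigma$ is diagonal, we also have

$$
E[DRD]\preceq E[D\Sigma D]=\Sigma\,ED\preceq t^{-2}\Sigma.
$$

This proves (ii), and the same argument with $I-D$ in place of $D$ proves (i). Finally, $(I-D)\Sigma^{-1}(I-D)\preceq\Sigma^{-1}$, so (iii) follows from (2.5).

*The construction for general $H$.* Let $\Pi$ be the Euclidean projection onto the symmetric convex set $C=\{\xi:R^{1/2}\xi\in[-tb,tb]\}$, and put $T=R^{1/2}\Pi(\xi)$. The maps $\Pi$ and $I-\Pi$ are 1-Lipschitz, and the second vanishes on $C$. Hence (iii) follows from (2.5), and the Poincaré inequality gives

$$
\operatorname{Cov}(T)\preceq R,\qquad\operatorname{Cov}(G-T)\preceq P(\xi\notin C)\,R.
$$

Since $P(\xi\notin C)\le2ne^{-t^2/2}=e^{-8\kappa^2}\le1/(16\kappa^2)$, both (i) and (ii) hold.

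*The Bayes risk.* Take the law of $\eta=T/t$ as the prior, and let $\hat T=E[T\mid X]$. By (iii), the Fisher information about $\xi$ is at most $t^{-2}I$. Lemma 2.3 and (i) then show that $16\kappa^2\operatorname{Cov}(\hat T)\in\mathcal R$. The vectors $G-T$ and $\hat T$ are centered, so by the definition of $V$,

$$
E\|G-T\|^2\le\frac V{16\kappa^2},\qquad E\|\hat T\|^2\le\frac V{16\kappa^2}.
$$

Together with (2.4), the triangle inequality yields

$$
(E\|T-\hat T\|^2)^{1/2}\ge\Big(\frac1\kappa-\frac1{4\kappa}-\frac1{4\kappa}\Big)V^{1/2}=\frac{V^{1/2}}{2\kappa}.
$$

For any estimator $\delta$, Jensen's inequality gives $E\|E[\eta\mid X]-\delta\|^2\le E\|\eta-\delta\|^2$. Hence

$$
4E\|\eta-\delta\|^2\ge E\|\eta-E[\eta\mid X]\|^2\ge\frac V{4\kappa^2t^2}.\qquad\square
$$

*Proof of Theorem 2.1.* The upper bound in (2.3) is Lemma 2.2. In bounding $\rho(m)$ from below, we discard the coordinates with $m_i=0$ and any Poisson observations with $(Hm)_j=0$.

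In the Gaussian model, Proposition 2.4 applies with $b=m$. In the Poisson model, put $\theta=3m/5+\eta$ with $\eta\in[-2m/5,2m/5]$. Then $m/5\le\theta\le m$, so the Fisher information is at most $5H'\Sigma(m)^{-1}H$. Also,

$$
V(2m/5,\Sigma(m)/5)\ge\tfrac4{25}V(m,\Sigma(m)).
$$

This proves (a) and (b).

For (c), take any $Q\succeq0$, and put $m=m(Q)$ and $\Sigma=\Sigma(m)$. Write $Q=MM'$, where the rows of $M$ are $m_iv_i'$ and the $v_i$ are unit vectors. Then

$$
R_Q=M(I+M'\Sigma^{-1}M)^{-1}M'.
$$

Use the prior $\theta_i=m_ih(v_i'\xi)$, $\xi\sim N(0,I)$. Here $h$ is smooth, with values in $(-1,1)$ in the Gaussian model and in $(0,1)$ in the Poisson model. Let $g$ be standard normal, and put

$$
\alpha=Eh'(g),\qquad \beta=Eh'(g)^2\ \ \text{(Gaussian)},\qquad\beta=E[h'(g)^2/h(g)]\ \ \text{(Poisson)}.
$$

Let $s$ be the gradient in $\xi$ of the logarithm of the joint density of $(\xi,X)$. In both models, $Ess'=I+\beta M'\Sigma^{-1}M$. For the Bayes estimator $\delta$, which is bounded, integration by parts gives $E(\delta-\theta)s'=\alpha M$. As in the van Trees inequality [6], the Cauchy-Schwarz inequality now yields

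$$
E(\delta-\theta)(\delta-\theta)'\succeq\alpha^2M(I+\beta M'\Sigma^{-1}M)^{-1}M'.
$$

Consequently, if $\beta\le1$,

$$
\rho(m(Q))\ge\alpha^2\operatorname{tr}WR_Q. \tag{2.6}
$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. In the Gaussian model, take $h(x)=2\Phi(\sqrt5x)-1$. Then $\alpha^2=5/(3\pi)$ and $\beta=10/(\pi\sqrt{11})<1$.

In the Poisson model, take $h(x)=\Phi(\sqrt8x)$, so that $\alpha^2=4/(9\pi)$. Comparing the Gaussian measure of a centered square with that of the centered disc of equal area gives Pólya's inequality, $4\Phi(y)\Phi(-y)\ge e^{-2y^2/\pi}$. With $y=\sqrt8g$, symmetry then gives

$$
\beta=8E\frac{\phi(y)^2}{2\Phi(y)\Phi(-y)}\le\frac8\pi Ee^{-(1-2/\pi)y^2}=\frac8{\pi\sqrt{17-32/\pi}}<1.
$$

Applying (2.6) to the matrix $Q$ of Lemma 2.2 proves (c). □

Because the constants in (a) do not involve $n$, the theorem passes to functions.

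**Corollary 2.5.** *Let $\mu$ be a probability measure, and let $B$ be a compact linear operator from $L^2(\mu)$ to a Banach space $\mathcal E$ with cotype 2 constant $\kappa$. Consider estimating $Bf$ under the loss $\|\delta-Bf\|_{\mathcal E}^2$. Call an estimator linear if it has the form $\sum_ja(x_j)$, where the $x_j$ are the observed points and $a$ is a simple $\mathcal E$-valued function.*

*(a) If the points form a Poisson process with intensity $f\,d\mu$, where $f\ge0$, $\|f\|_{L^p(\mu)}\le r$ and $2\le p\le\infty$, then $\rho_L\le1600\kappa^4\rho$.*

*(b) If the points are a sample of size $N$ from a $\mu$-density $f\le2$, then $\rho_L\le4096\kappa^4\rho$.*

*Proof.* Since $B^*$ is compact, for each $\epsilon>0$ there is a finite partition into cells of positive measure whose conditional expectation operator $P$ satisfies $\|B-BP\|\le\epsilon$. Replacing the target $Bf$ by $BPf$ changes the square root of each risk by $O(\epsilon)$. Identify a vector of cell masses with the corresponding piecewise constant function, and let $\|\cdot\|$ be the seminorm induced by $B$. For piecewise constant $f$ the cell counts are sufficient. It is therefore enough to treat the finite problem and let $\epsilon\to0$.

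In (a), the cell masses range over a compact, solid, quadratically convex set, and the counts are independent Poisson variables. Thus Theorem 2.1(a) applies. Its lower bound allows $\mathcal E$-valued estimators, by the last sentence of Proposition 2.4.

In (b), let $\nu_i$ be the $\mu$-measures of the cells. Put $\Gamma x=x-\nu\sum_ix_i$, and compute $V$ with the seminorm $\|\Gamma x\|$. The cell probabilities are $\nu+\theta$, with $\theta=\Gamma\theta\in[-\nu,\nu]$. The cell frequencies $\hat\nu$ have covariance at most $\Sigma=2\operatorname{diag}(\nu)/N$. By the proof of Lemma 2.2, the estimators $\nu+\Gamma A(\hat\nu-\nu)$ give $\rho_L\le V(\nu,\Sigma)$. These are linear in the stated sense, since a constant can be absorbed into $a$.

Conversely, the cell probabilities $\nu+\Gamma\eta/4$, $\eta\in[-\nu,\nu]$, lie between $\nu/2$ and $3\nu/2$. The map $\Gamma$ is an orthogonal projection for the inner product $\sum_ix_iy_i/\nu_i$, so the Fisher information about $\eta$ is at most $\Sigma^{-1}$. Proposition 2.4 gives $\rho\ge V(\nu,\Sigma)/(16\cdot256\kappa^4)$. □

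## 3. Some results concerning Poisson means without quadratic convexity

Throughout this section the observations are direct and Poisson.

For Gaussian means, the hardest rectangle need not determine the risk over a solid set. For vectors with one non-zero coordinate and unit noise, $\rho$ is of order $\log n$ while $\rho_\square=1$. This is the familiar logarithm in the oracle inequalities of [4]. For Poisson means there is no such loss, and a single elementary estimator serves for all solid sets.

Let each $w_i$ be a non-negative, non-increasing function, finite on $(0,\infty)$, and consider the loss

$$
\sum_iw_i(\theta_i)(\delta_i-\theta_i)^2, \tag{3.1}
$$

with $\infty\cdot0=0$. Constant $w_i$ give weighted quadratic loss, and $w_i(\tau)=1/\tau$ gives the information-normalized loss.

**Theorem 3.1.** *Under the loss (3.1), the estimator $\delta_i=(X_i-1)_+$ has risk at most*

$$
2\sum_iw_i(\theta_i)\frac{\theta_i^2}{1+\theta_i}
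$$

*at every $\theta$. For every solid set $\Theta$, convex or not, its maximum risk is at most $\frac{9\pi}2\rho_\square(\Theta)$.*

*Proof.* If $X$ is Poisson with mean $\tau$, then

$$
E((X-1)_+-\tau)^2=1+\tau-e^{-\tau}(1+2\tau).
$$

This is at most $2\tau^2/(1+\tau)$ if and only if $e^\tau(1+2\tau-\tau^2)\le1+3\tau+2\tau^2$. The left side equals $\sum_k(1+3k-k^2)\tau^k/k!$, and the coefficients are negative for $k\ge4$. The difference of the two sides is therefore at least $\tau^2(1/2-\tau/6+\tau^2/8)\ge0$. This proves the first assertion.

On $[0,m]$, the loss is at least $\sum_{m_i>0}w_i(m_i)(\delta_i-\theta_i)^2$. Inequality (2.6) with $Q=\operatorname{diag}(m_i^2)$ gives

$$
\rho(m)\ge\frac4{9\pi}\sum_iw_i(m_i)\frac{m_i^2}{1+m_i}.\qquad\square
$$

Under information-normalized loss, the numerically determined constant 1.251 of [7] reduces $9\pi/2$ to 2.502.

We next turn to $\ell_1$-bodies, on which linear estimators can be arbitrarily inefficient in the Gaussian model [5]. In the Poisson model they are nearly minimax, and no condition on the seminorm is needed.

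**Theorem 3.2.** *Let $\Theta=\{\theta\ge0:\sum_i\theta_i/M_i\le1\}$, where $0<M_i<\infty$. For every seminorm, the linear estimator $\delta_i=X_i1\{M_i\ge1\}$ has maximum risk at most $1600\,\rho_\square(\Theta)$ under the loss $\|\delta-\theta\|^2$.*

*Proof.* Let $\varepsilon_i$ be independent random signs and $e_i$ the coordinate vectors. We first prove a version of Assouad's lemma:

$$
\rho(m)\ge\frac1{64}E\Big\|\sum_i\varepsilon_i\min(m_i,\sqrt{m_i})\,e_i\Big\|^2. \tag{3.2}
$$

Put $b_i=\min(m_i,\sqrt{m_i})/2$, and use the prior $\theta_i=m_i-b_i(1-\varepsilon_i)/2$. The $\chi^2$ divergence of the Poisson law with mean $m_i-b_i$ from that with mean $m_i$ is at most $e^{1/4}-1$. Their total variation distance is thus less than $1/2$.

We may therefore generate the data so that, for $i$ in a uniformly distributed random subset $J$ independent of the signs, $X_i$ is drawn from a law that does not depend on $\varepsilon_i$. Given $X$, $J$ and the signs outside $J$, the signs in $J$ are still uniform. By symmetry and convexity, the Bayes risk is at least $E\|\sum_{i\in J}\varepsilon_ib_ie_i/2\|^2$. Jensen's inequality with respect to $J$ now gives (3.2).

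Let $\mathcal I=\{i:M_i\ge1\}$ and $\theta\in\Theta$. Applying (3.2) at the points $M_ie_i$, we obtain

$$
\Big\|\sum_{i\notin\mathcal I}\theta_ie_i\Big\|\le\max_{i\notin\mathcal I}M_i\|e_i\|\le8\rho_\square^{1/2}. \tag{3.3}
$$

For the other coordinates, let $\tilde X$ be an independent copy of $X$, and put

$$
D_i=(X_i-\tilde X_i)1\{i\in\mathcal I\},\qquad L=\max\Big(1,\sum_iD_i^2/M_i\Big).
$$

The random point $m=(D_i^2/L)_i$ belongs to $\Theta$. Since $D_i$ is an integer, $\min(m_i,\sqrt{m_i})\ge|D_i|/L$. Given the $|D_i|$, the signs of the non-zero $D_i$ are independent and uniform. By (3.2) and the contraction principle for random signs,

$$
E\Big\|\sum_{i\in\mathcal I}(X_i-\theta_i)e_i\Big\|^2\le E\|D\|^2\le64\rho_\square\,EL^2.
$$

For $i\in\mathcal I$ we have $ED_i^2=2\theta_i$ and $\operatorname{Var}D_i^2=2\theta_i+8\theta_i^2$. As $M_i\ge1$ there, $EL^2\le1+4+10=15$. Combining this with (3.3), the risk is at most $(8+\sqrt{960})^2\rho_\square\le1600\rho_\square$. □

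The exponents between 1 and 2 behave differently from both end points.

**Proposition 3.3.** *Let $1<p<2$ and $\Theta=\{\theta\in\mathbb R_+^n:\sum_i\theta_i^p\le k\}$. Under the loss $\sum_i(\delta_i-\theta_i)^2$, and for all sufficiently large $n$,*

$$
\rho_L(\Theta)\ge\tfrac18k^{2/p-1}\rho(\Theta).
$$

*Proof.* Since $\tau^2/(1+\tau)\le\tau^p$, Theorem 3.1 gives $\rho\le2k$. Consider a linear estimator $AX$. If some $A_{ii}\le1/2$, its squared bias at $k^{1/p}e_i$ is at least $k^{2/p}/4$. Otherwise, its variance at the point with all coordinates equal to $(k/n)^{1/p}$ is at least $n^{1-1/p}k^{1/p}/4$. The second bound exceeds the first when $n$ is large. □

**Remark 3.4.** The conjecture in Remark 3.1 of [11] has two parts. The first is that the sets on which linear estimators are nearly minimax differ between information-normalized and quadratic loss. This is true. The bodies in Proposition 3.3 are convex and solid, so the bound of [7] applies to them under the first loss, whereas the ratio is unbounded under the second.

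The second part is that under quadratic loss the ratio is unbounded on $\ell_1$-bodies (called $\ell_1$-cubes there). Theorem 3.2 shows that this is false. For Euclidean loss even the univariate constant applies. Indeed, with $M=\max_iM_i$, the estimator $MX/(1+M)$ has risk at most $M^2/(1+M)$, which is the linear minimax risk of the interval $[0,M]$.

Thus, for fixed $p\ge1$ and Euclidean loss, the ratio $\rho_L/\rho$ is bounded over all Poisson $\ell_p$-bodies if and only if $p=1$ or $p\ge2$.

## 4. Some examples concerning the hypotheses

The next theorem shows that the condition on the norm in Theorem 2.1(a), the logarithm in Theorem 2.1(b), and the diagonal form of the loss in Theorem 3.1 cannot simply be dropped.

**Theorem 4.1.** *(a) Let $2<q<\infty$. In both models with direct observations, $\rho_L/\rho$ is unbounded as the parameter set ranges over cubes and the seminorm ranges over those of the form $\|B\theta\|_{\ell_q}$.*

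*(b) In both models, for each $k\geq1$ there are a cube of dimension $n\le3\cdot5^k$, a matrix $H$ and a quadratic loss for which $\rho_L\ge(k/26)\rho$.*

*(c) In the Poisson model with direct observations, $\rho/\rho_\square$ is unbounded over compact solid sets and quadratic losses.*

*Proof.* In (a) and (c), the coordinates are indexed by $x\in\{-1,1\}^d$, and $B\theta=\sum_x\theta_xx\in\mathbb R^d$.

(a) Let $N$ be a large integer and $d=\lceil N^{q/2}\rceil$. Take $m_x=N2^{-d}$ and, in the Gaussian model, $\sigma_x^2=N2^{-d}$. Bessel's inequality gives $\|B\theta\|_2\le N$ on the cube. Each coordinate of $B(X-\theta)$ has variance at most $N$, and Bernstein's inequality gives $E\|B(X-\theta)\|_\infty^2\le C_qN\log N$.

Let $\delta$ minimize $\|B(X-\delta)\|_\infty$ over the cube. Interpolation between $\ell_2$ and $\ell_\infty$ gives

$$
\|B(\delta-\theta)\|_q\le2N^{2/q}\|B(X-\theta)\|_\infty^{1-2/q}.
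$$

Hence $\rho\le C_q'N^{1+2/q}\log N$.

A linear estimator of $B\theta$ has the form $\sum_xa(x)X_x$. The problem is invariant under signed permutations of $\mathbb R^d$, and the maximum risk is convex in $a$. By averaging, we may assume that $a$ is equivariant, which means that $a(x)=cx$ for a scalar $c$. At $\theta_x=m_x1\{x_1=1\}$, the squared bias is $(1-c)^2N^2/4$. At $\theta=m$ we have $B\theta=0$, and the risk is at least

$$
c^2d^{2/q-1}E\|BX\|_2^2=c^2d^{2/q}N\ge c^2N^2.
$$

Therefore $\rho_L\ge N^2/9$, and the ratio tends to infinity with $N$.

(b) Let $u_1,\dots,u_n$ be a symmetric $1/2$-net of the unit sphere of $\mathbb R^k$ whose first $k$ points are the coordinate vectors. We can take $n\le3\cdot5^k$. Put

$$
\mathcal N=\{(u_i'y)_i:y\in\mathbb R^k\},\qquad\|\theta\|^2=\sum_{i\le k}\theta_i^2.
$$

By the net property, $\|w\|\le2$ for $w\in\mathcal N\cap[-1,1]^n$. Let $H=P+\mathbf 1\mathbf 1'$, where $P$ is the orthogonal projection onto $\mathcal N^\perp$. The entries of $H$ are non-negative. Its kernel is $\mathcal N$, because $\sum_iu_i=0$.

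Let the parameter set be a cube of side $\ell$, with unit variances in the Gaussian model, and let $\delta$ minimize $|X-H\delta|$ over the cube. Then $w=(\delta-\theta)/\ell$ lies in $[-1,1]^n$, and $E|Hw|^2\to0$ uniformly in $\theta$ as $\ell\to\infty$. By compactness, $\limsup\rho/\ell^2\le4$.

For any $A$, the matrix $M=I-AH$ is the identity on $\mathcal N$. Let $g=(u_i'\xi)_i$ with $\xi\sim N(0,I_k)$, and let $\varepsilon_i=\operatorname{sign}g_i$. The vector $\varepsilon-\sqrt{2/\pi}\,g$ is uncorrelated with $\xi$, so

$$
E\|M\varepsilon\|^2\ge\frac2\pi E\|Mg\|^2=\frac{2k}\pi.
$$

The maximum squared bias of $AX$ over the cube is thus at least $(\ell/2)^2\,2k/\pi$. Since $8\pi<26$, the assertion follows for large $\ell$.

(c) Let $d=N^2$ and $\gamma^2=1/(6N)$. For $u\in\{-1,1\}^d$, put $p_u(x)=\prod_j(1+\gamma u_jx_j)/2$. Take $\Theta=\bigcup_u[0,Np_u]$ and the seminorm $\|B\theta\|_2$.

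On $[0,Np_u]$, estimate $B\theta$ by $\gamma u\sum_xX_x$. The variance is at most $\gamma^2dN$. The functions $x_j-\gamma u_j$ are orthogonal in $L^2(p_u)$ and have norm at most one, so the squared bias is at most $N^2$ by Bessel's inequality. Thus $\rho_\square\le7N^2/6$.

On the other hand, $B(Np_u)=N\gamma u$. If $u$ and $u'$ differ in one coordinate, the Kullback-Leibler divergence between the corresponding Poisson laws is

$$
N\gamma\log\frac{1+\gamma}{1-\gamma}\le3N\gamma^2=\frac12.
$$

Their total variation distance is then at most $1/2$, and Assouad's lemma gives $\rho\ge dN^2\gamma^2/4=N^3/24$. □

**Remark 4.2.** Let $\mathcal E$ be an infinite dimensional Banach space, and let $q\in[2,\infty]$ be the infimum of its cotypes. The theorem of Maurey and Pisier [13] states that $\mathcal E$ contains nearly isometric copies of $\ell_q^d$ for all $d$. If $q=\infty$, it therefore contains such copies of $\ell_4^d$ as well.

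Now consider the property that, with direct observations, $\rho_L/\rho$ is bounded over all hyperrectangles and all seminorms $\|B\theta\|_{\mathcal E}$. By Theorem 2.1, cotype 2 is sufficient for this property. By Theorem 4.1(a), cotype $q$ for every $q>2$ is necessary. In particular, $L^p[0,1]$ and the Schatten class of order $p\ge1$ have the property exactly when $p\le2$.

## 5. Conclusion

For directly observed Gaussian or Poisson means in a compact, solid, quadratically convex set, the hardest rectangular subproblem determines the minimax risk up to a factor depending only on the cotype 2 constant of the loss, and a linear estimator attains the risk up to that factor. In the Poisson case, quadratic convexity can be dispensed with for $\ell_1$-bodies. It can also be dispensed with for all solid sets when the loss has the diagonal form (3.1), provided that nonlinear estimators are allowed.

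We have not determined whether cotype 2 itself is necessary, nor the best power of $\kappa$. The best constants for an arbitrary quadratic loss also remain open. They lie between the univariate values, about 1.25 for Gaussian means and 4 for Poisson means, and the values $3\pi/5$ and $9\pi/4$ obtained here.

## References

[1] Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *Proc. Mach. Learn. Res.* **178** 2984–3014.

[2] Diestel, J., Jarchow, H. and Tonge, A. (1995). *Absolutely Summing Operators*. Cambridge Univ. Press, Cambridge.

[3] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[4] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

[5] Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

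[6] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1** 59–79.

[7] Johnstone, I. M. and MacGibbon, K. B. (1992). Minimax estimation of a constrained Poisson vector. *Ann. Statist.* **20** 807–831.

[8] Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* **46** 1603–1629.

[9] Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.* **1** 171–225.

[10] Ma, Z. and Wu, Y. (2015). Volume ratio, sparsity, and minimaxity under unitarily invariant norms. *IEEE Trans. Inform. Theory* **61** 6939–6956.

[11] MacGibbon, B. (2010). Minimax estimation over hyperrectangles with implications in the Poisson case. In *Borrowing Strength: Theory Powering Applications – A Festschrift for Lawrence D. Brown*. *IMS Collections* **6** 32–42.

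[12] MacGibbon, B., Gourdin, E., Jaumard, B. and Kempthorne, P. (2000). Minimax estimation of exponential family means over $\ell_p$ bodies under quadratic loss. In *Stochastic Models* (L. Gorostiza and G. Ivanoff, eds.). *CMS Conf. Proc.* **26** 319–330.

[13] Maurey, B. and Pisier, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* **58** 45–90.

[14] Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* **9** 141–160.

[15] Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* **69** 1244–1260.

[16] Pinsker, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems of Information Transmission* **16** 52–68.

[17] Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

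[18] Tomczak-Jaegermann, N. (1974). The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ $(1\le p<\infty)$. *Studia Math.* **50** 163–182.
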